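# OPTIMAL LARGE DEVIATIONS LOWER BOUNDS FOR RECURSIVE ALGORITHMS FROM ONE-SIDED CONDITIONAL ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $x^\varepsilon$ be continuous adapted processes in $\mathbb R^d$ whose oscillations satisfy conditional exponential moment bounds of every order. We show that a lower estimate $H$ for the conditional log moment generating functions of short increments implies, by itself, a sample path large deviations lower bound. These functions need not converge, $H$ need not be smooth, and no Markov property is used. If $H$ is convex in the dual variable and lower semicontinuous in time and state, the bound is the best possible: a single family satisfying the hypotheses attains it at every path. If $H$ is continuous and satisfies a one-sided Osgood condition, the bound holds with the usual action functional. A matching upper estimate then gives the full large deviations principle, without the differentiability, Lipschitz continuity, error rate and bounded velocities required in Dupuis' theorem of 1988. The results are applied to algorithms with state dependent noise, including noise with infinite memory and several stationary laws.

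*Key words and phrases.* Large deviations, recursive algorithms, state dependent noise, viscosity supersolutions.

## 1. Introduction

This paper strengthens the large deviations theorem of Dupuis [10]. The motivating system is the recursion in $\mathbb R^d$

$$X^\varepsilon_{n+1}=X^\varepsilon_n+\varepsilon b(X^\varepsilon_n,\xi_n),\qquad X_0^\varepsilon=x,\tag{1.1}$$

in which the law of the noise may depend on the state. Let $x^\varepsilon$ be the linear interpolation with $x^\varepsilon(n\varepsilon)=X_n^\varepsilon$, viewed in $C[0,1]$ with the uniform norm $\|\cdot\|$. A large deviations principle (L.D.P.) with functional $S_x$ consists of the following statements, the last two for every Borel set $A$:

(i) $S_x$ is lower semicontinuous (l.s.c.);

(ii) the sets $\Phi_x(s)=\{S_x\le s\}$, $s<\infty$, are compact;

(iii) $\limsup_\varepsilon\varepsilon\log P\{x^\varepsilon\in A\}\le-\inf_{\bar A}S_x$;

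(iv) $\liminf_\varepsilon\varepsilon\log P\{x^\varepsilon\in A\}\ge-\inf_{A^0}S_x$.

Building on Freidlin [14] and Azencott and Ruget [2], Dupuis considered general processes with uniformly Lipschitz paths and placed his hypotheses on

$$(\varepsilon/\Delta)\log E\big[\exp\big(\langle\alpha,x^\varepsilon(t+\Delta)-x^\varepsilon(t)\rangle/\varepsilon\big)\,\big|\,\mathscr F^\varepsilon(t)\big].\tag{1.2}$$

An upper estimate of (1.2) gives (iii). His main result [10, Theorem 3.2] adds (iv) under much stronger hypotheses. As $\varepsilon\to0$, (1.2) must lie within $\bar K\Delta(1+|\alpha|)$ of $H(x^\varepsilon(t),\alpha)$, where $H$ is convex and continuously differentiable in $\alpha$ and

$$|H(y,\alpha)-H(y',\alpha)|\le\bar K|y-y'|(1+|\alpha|).\tag{1.3}$$

Much of the later work assumes more structure. Dupuis and Ellis [11, Chapter 6] treat i.i.d. random vector fields, and Puhalskii [21] treats semimartingales. Kifer [16] studies fully coupled averaging with hyperbolic or Markov fast motions. Hult, Lindhe, Nyquist and Wu [15] allow decreasing steps, with Lipschitz updates and ergodic Markov noise; they describe [10] as the most general result for constant steps. For Markov processes, Feng and Kurtz [13] derive the L.D.P. from convergence of nonlinear generators and a comparison principle, and Kraaij and Schlottke [17] carry this out for slow-fast systems.

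Two other results are stated in terms of generating functions. The lower bound of de Acosta [9] requires a differentiable limit and uniqueness for an associated equation. Borovkov and Borovkov [4] assume conditional convergence to an essentially smooth limit that does not depend on the state. We know of no lower bound in the setting of [10] that dispenses with the two-sided estimate or with differentiability.

We improve the theorem in three directions. Throughout, the Lipschitz condition on paths is replaced by the moment condition A1 below.

(1) *A lower estimate suffices.* If (1.2) is locally bounded below by $H$, with no rate for the error, then (iv) holds with a functional $\hat S$ that depends only on $H$ (Theorem 3.1). We need no convexity or differentiability in $\alpha$, and no continuity in the state.

(2) *The bound is optimal at every path.* For each $H$ that is convex in $\alpha$ and l.s.c. in the other variables, one family satisfying the hypotheses has local lower rate $\hat S(\phi)$ for all $\phi$ (Theorem 4.1). For continuous convex $H$, the same family also attains the upper bound at every path.

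(3) *The L.D.P. holds without smoothness.* If $H$ is continuous and satisfies a one-sided Osgood condition, or a constant support condition, then $\hat S$ may be replaced by the usual action. A matching upper estimate gives the L.D.P. (Theorem 3.2). This contains [10, Theorem 3.2].

For a single random vector, a lower bound on the moment generating function does not in general bound the probability of any given small ball. Here the estimate is available at every time, so $\alpha$ can be chosen as a function of the current position. To exploit this we adapt the relaxed limits of Barles and Perthame [3] to conditional probabilities. The use of supersolutions for lower bounds is familiar in the Markov case [13]. The penalization in Section 3 is a standard viscosity argument [8], and the feedback in Section 4 comes from Krasovskii and Subbotin [18], in the form used in [7].

**The model.** The parameter $\varepsilon$ runs through a subset of $(0,1]$ accumulating at $0$. Each $x^\varepsilon$ is a continuous process on $[0,1]$, adapted to a filtration $\mathscr F^\varepsilon(t)$. The initial points $x^\varepsilon(0)$ are deterministic and converge to $x$. We write $C_x$ for the set of continuous paths starting at $x$.

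**Notation.** For $0\le t<t+\Delta\le1$ put

$$D=x^\varepsilon(t+\Delta)-x^\varepsilon(t),\qquad R=\sup_{0\le s\le\Delta}|x^\varepsilon(t+s)-x^\varepsilon(t)|.$$

For a random variable $Y$ and an event $\Gamma$ put

$$\mathcal E_t[Y;\Gamma]=\varepsilon\log E[e^{Y/\varepsilon}1_\Gamma\mid\mathscr F^\varepsilon(t)],$$

omitting $\Gamma$ if it is the whole space. By Hölder's inequality $\mathcal E_t$ is convex, and in particular $\mathcal E_t[Y]\ge-\mathcal E_t[-Y]$.

Events $B^\varepsilon$ are *negligible* if $\varepsilon\log P(B^\varepsilon)\to-\infty$. We write "$Y\lesssim Y'$ on $B$" if $B\cap\{Y>Y'+\eta\}$ is negligible for every $\eta>0$. Here $Y$, $Y'$ and $B$ depend on $\varepsilon$, while $t$ and $\Delta$ are fixed.

Let $Z=[0,1]\times\mathbb R^d$, with points $z=(t,y)$. A *Hamiltonian* is a Borel function $H:Z\times\mathbb R^d\to\mathbb R$ that is continuous in $\alpha$, vanishes at $\alpha=0$, and satisfies

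$$\kappa(a)=\sup\{|H(z,\alpha)|:z\in Z,\ |\alpha|\le a\}<\infty\qquad\text{for all }a.$$

The letter $H$ always denotes such a function. Define

$$L(z,\beta)=\sup_\alpha[\langle\alpha,\beta\rangle-H(z,\alpha)]\ge0,\qquad S(\phi)=\int_0^1L(t,\phi,\dot\phi)\,dt,$$

with $S(\phi)=\infty$ unless $\phi$ is absolutely continuous. Let $S_x$ equal $S$ on $C_x$ and $\infty$ elsewhere.

**Assumption A1.** For each $a>0$ there is $K(a)<\infty$ such that $\mathcal E_t[aR]\lesssim K(a)\Delta$ for all $t$ and $\Delta$.

Paths with Lipschitz constant $K$ satisfy A1 with $K(a)=Ka$.

Section 2 records the upper bound, and Section 3 proves the lower bounds. Optimality is established in Section 4. Section 5 verifies the assumptions for (1.1), and Section 6 treats noise with infinite memory. The Appendix collects the semicontinuity properties of the functionals.

## 2. Upper bounds

The result of this section is a minor variant of known upper bounds [10, 12]. We include a proof because the hypotheses differ slightly.

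**Assumption A2.** For all $z_0=(t_0,y_0)\in Z$, $\alpha\in\mathbb R^d$ and $\gamma>0$ there is $r>0$ such that, whenever $|t-t_0|<r$ and $\Delta<r$,

$$\mathcal E_t[\langle\alpha,D\rangle]\lesssim\Delta(H(z_0,\alpha)+\gamma)\quad\text{on }\{|x^\varepsilon(t)-y_0|<r\}.$$

**Theorem 2.1.** *Assume A1 and A2, with $H$ upper semicontinuous (u.s.c.) in $z$. Then (i), (ii) and (iii) hold.*

**Proof.** Lemma A.1 gives (i) and (ii). Take $\Delta=1/n$. By A1 and Chebyshev's inequality, apart from a negligible event, the probability that $R>\eta$ for some $t=i/n$ is at most $n\exp[(K(a)/n+1-a\eta)/\varepsilon]$. Choosing $a$ and then $n$ large, and using Ascoli's theorem, we get exponential tightness along every sequence $\varepsilon\to0$.

By Lemma A.1(i), it is therefore enough to show that, for $\phi\in C_x$ and every step function $\alpha(\cdot)$,

$$\lim_{\delta\to0}\limsup_\varepsilon\varepsilon\log P\{\|x^\varepsilon-\phi\|<\delta\}\le-J(\alpha,\phi),\tag{2.1}$$

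where

$$J(\alpha,\phi)=\int_0^1\langle\alpha,d\phi\rangle-\int_0^1H(t,\phi,\alpha)\,dt.$$

Fix $\gamma>0$. On the closure of each interval where $\alpha$ is constant, choose a continuous majorant $g$ of the u.s.c. function $H(t,\phi(t),\alpha)$. Do this so that $\int_0^1g\le\int_0^1H(t,\phi,\alpha)\,dt+\gamma$. By A2 and compactness there is $r>0$ such that, for $t$ in such an interval and $\Delta<r$,

$$\mathcal E_t[\langle\alpha,D\rangle]\lesssim\Delta(g(t)+2\gamma)\quad\text{on }\{|x^\varepsilon(t)-\phi(t)|<r\}.$$

Take a partition $\{t_i\}$ of mesh less than $r$ that contains the jumps of $\alpha$ and whose left Riemann sum for $g$ is at most $\int g+\gamma$. With the obvious notation, let $B_i\in\mathscr F^\varepsilon(t_i)$ be the event $\{\mathcal E_{t_i}[\langle\alpha_i,D_i\rangle]\le\Delta_i(g(t_i)+3\gamma)\}$. Successive conditioning gives

$$\varepsilon\log E\Big[\exp\Big(\frac1\varepsilon\int_0^1\langle\alpha,dx^\varepsilon\rangle\Big);\bigcap_iB_i\Big]\le\int_0^1H(t,\phi,\alpha)\,dt+5\gamma.$$

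For $\delta<r$, the part of $\{\|x^\varepsilon-\phi\|<\delta\}$ outside $\bigcap B_i$ is negligible. Since $\psi\mapsto\int\langle\alpha,d\psi\rangle$ is continuous, (2.1) follows. $\square$

## 3. Lower bounds

Our hypothesis is A2 with the inequality reversed.

**Assumption A3.** For all $z_0=(t_0,y_0)\in Z$, $\alpha\in\mathbb R^d$ and $\gamma>0$ there is $r>0$ such that, whenever $|t-t_0|<r$ and $\Delta<r$,

$$\mathcal E_t[\langle\alpha,D\rangle]\gtrsim\Delta(H(z_0,\alpha)-\gamma)\quad\text{on }\{|x^\varepsilon(t)-y_0|<r\}.$$

Let $U$ be relatively open in $Z$. A bounded l.s.c. function $w$ on $U$ is a *supersolution* if

$$\partial_tf(z)+H(z,\nabla f(z))\le0\tag{3.1}$$

whenever $z=(t,y)\in U$, $t<1$, $f$ is $C^1$ near $z$, and $w-f$ has a local minimum relative to $U$ at $z$. The *tube* of radius $\delta$ about $\phi$ is $\{(t,y)\in Z:|y-\phi(t)|<\delta\}$. Define

$$\hat S(\phi)=\sup\{w(1,\phi(1))-w(0,\phi(0))\},\tag{3.2}$$

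where the supremum is over all supersolutions on all tubes about $\phi$. Constants are supersolutions, so $\hat S\ge0$.

**Theorem 3.1.** *Assume A1 and A3. Then for every Borel set $A$,*

$$\liminf_\varepsilon\varepsilon\log P\{x^\varepsilon\in A\}\ge-\inf_{A^0\cap C_x}\hat S.$$

Either of the next two conditions allows us to replace $\hat S$ by $S$. An *Osgood function* is a continuous $\rho:(0,\infty)\to(0,\infty)$ with $\int_0^1dr/\rho(r)=\infty$.

**Assumption A4.** For each compact $F\subset\mathbb R^d$ and $\gamma>0$ there are $\lambda\in[1,1+\gamma]$, $r_0>0$ and an Osgood function $\rho$ such that

$$\lambda H(t,y+re,ae/\lambda)\le H(t,y,ae)+\gamma$$

for all $t\in[0,1]$, $y\in F$, unit vectors $e$, $0<r\le r_0$ and $0\le a\le1/\rho(r)$.

**Assumption A5.** $H$ does not depend on $t$. There is a relatively open convex set $\Sigma\ni0$ such that $L$ is finite and continuous on $\mathbb R^d\times\Sigma$ and infinite off $\mathbb R^d\times\bar\Sigma$.

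**Theorem 3.2.** *Let $H$ be continuous and satisfy A4 or A5. Then $\hat S\le S$. Hence A1 and A3 imply (iv). If A2 also holds with the same $H$, the L.D.P. holds with functional $S_x$.*

**Remarks.** The hypotheses of [10, Theorem 3.2], with the normalization $|H|\le K|\alpha|$ used there, imply A1–A3 for the natural filtration. Condition (1.3) gives A4 with $\lambda=1$, $r_0=\gamma/2\bar K$ and $\rho(r)=2\bar Kr/\gamma$.

A4 also contains the Lipschitz-type condition of [11, Section 6.3]. That condition asks that, given $\gamma>0$ and a compact set, there be $C$ with the following property. For nearby $y,y'$ in the set and any $\beta'$, some $\beta$ satisfies

$$L(y,\beta)\le L(y',\beta')+\gamma(1+L(y',\beta')),\qquad|\beta-\beta'|\le C|y-y'|(1+L(y',\beta')).$$

For convex $H$, taking Legendre transforms gives $\lambda H(y',\alpha/\lambda)\le H(y,\alpha)+2\gamma$ with $\lambda=1+2\gamma$, provided $C|y-y'||\alpha|\le\gamma$. A5 corresponds to the constant support condition in the same section of [11].

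We need three lemmas. The first controls the error made by linearizing a test function. The other two are deterministic.

**Lemma 3.1.** *Assume A1.*

(i) *Given $C,r>0$, there is $\Delta_0>0$ such that $\Delta<\Delta_0$ and $|Y|\le C(R+\Delta)$ imply $\mathcal E_t[Y]\lesssim\mathcal E_t[Y;R\le r]$.*

(ii) *For $\eta>0$, $\ \mathcal E_t[\langle\alpha,D\rangle-\eta R]\gtrsim\mathcal E_t[\langle\alpha,D\rangle]-2\eta K(|\alpha|+1)\Delta$.*

**Proof.** (i) Put $C'=K(C+1)+C$. Then $\mathcal E_t[Y]\ge-\mathcal E_t[-Y]\gtrsim-C'\Delta$, while

$$\mathcal E_t[Y;R>r]\le\mathcal E_t[(C+1)R]+C\Delta-r\lesssim C'\Delta-r.$$

If $2C'\Delta<r$, then off a negligible event the set $\{R>r\}$ contributes at most half of $E[e^{Y/\varepsilon}\mid\mathscr F^\varepsilon(t)]$.

(ii) The function $g(s)=\mathcal E_t[\langle\alpha,D\rangle+sR]$ is convex, so $g(0)-g(-\eta)\le\eta(g(1)-g(0))$ where $g(1)$ is finite. By A1, both $g(1)$ and $-g(0)$ are $\lesssim K(|\alpha|+1)\Delta$. $\square$

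**Lemma 3.2.** *Let $\psi$ be a $C^1$ path and $w$ a supersolution on a neighborhood of $T=\{(t,y)\in Z:|y-\psi(t)|\le\delta\}$. Let $\ell\ge0$ on $[0,1]$ and $k\ge0$ on $[0,\delta]$ be continuous, with $k=0$ near $0$ and*

$$\int_0^\delta k>\sup w-\inf w+\int_0^1\ell.\tag{3.3}$$

*Suppose that for $t<1$, $0\le r<\delta$ and all unit vectors $e$,*

$$k(r)\langle e,\dot\psi(t)\rangle-H(t,\psi(t)-re,k(r)e)<\ell(t).\tag{3.4}$$

*Then $\min_{|y-\psi(1)|\le\delta}w(1,y)\le w(0,\psi(0))+\int_0^1\ell$.*

**Proof.** The function

$$f(t,y)=\int_0^t\ell-\int_0^{|y-\psi(t)|}k$$

is $C^1$. The l.s.c. function $w-f$ attains its minimum over $T$ at some point $(t,\psi(t)-re)$, and this minimum is at most $w(0,\psi(0))$. By (3.3), $r<\delta$.

At this point $\nabla f=k(r)e$ and $\partial_tf=\ell(t)-k(r)\langle e,\dot\psi(t)\rangle$. If $t<1$, then (3.1) contradicts (3.4). So $t=1$, and the claim follows from $f\le\int_0^1\ell$. $\square$

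**Lemma 3.3.** *Let $C\subset\mathbb R^d$ be compact and convex, and let $L$ be finite and u.s.c. on $Z\times C$. Then $\hat S(\psi)\le S(\psi)$ for every absolutely continuous $\psi$ with $\dot\psi\in C$ a.e.*

**Proof.** First let $\psi$ be $C^1$. Take a supersolution $w$ on a tube about $\psi$, and $\gamma>0$. Choose a continuous $\ell(t)>L(t,\psi(t),\dot\psi(t))$ with $\int\ell\le S(\psi)+\gamma$. For small $\delta$, semicontinuity gives $L(t,y,\dot\psi(t))<\ell(t)$ and $w(1,y)\ge w(1,\psi(1))-\gamma$ on $T$. Then (3.4) holds for every $k$. Lemma 3.2 yields

$$w(1,\psi(1))-w(0,\psi(0))\le S(\psi)+2\gamma.$$

In general, mollifying $\dot\psi$ gives $C^1$ paths $\psi_j\to\psi$ with the same initial point, with $\dot\psi_j\in C$ and $\dot\psi_j\to\dot\psi$ a.e. Since $L$ is bounded on compact subsets of $Z\times C$, Fatou's lemma gives $\limsup S(\psi_j)\le S(\psi)$. Lemma A.1(iii) completes the proof. $\square$

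**Proof of Theorem 3.1.** Fix $\phi\in C_x$ with $\hat S(\phi)<\infty$, and fix $\delta>0$ and $M>\hat S(\phi)$. Let $U$ be the tube of radius $\delta$ about $\phi$, and set

$$G_t=\{(s,x^\varepsilon(s))\in U\text{ for all }s\in[t,1]\},\qquad Y_t=\mathcal E_t[-M1_{G_t^c}]\in[-M,0].$$

We must show that $\liminf\varepsilon\log P(G_0)\ge-\hat S(\phi)$.

*Step 1: a deterministic minorant.* Call $c\le0$ *admissible* at $(t_0,y_0)\in U$ if there is $r>0$ such that

$$\{|x^\varepsilon(t)-y_0|<r,\ Y_t<c\}$$

is negligible for each $t\in[0,1]$ with $|t-t_0|<r$. Let $w(t_0,y_0)$ be the supremum of the admissible numbers. Then $-M\le w\le0$, and every $c<w(z)$ is admissible at $z$. A number admissible at one point is admissible at all nearby points, so $w$ is l.s.c.

Suppose that $C$ is compact, $\{s\}\times C\subset U$, and $g\le w(s,\cdot)$ is continuous on $C$. Then

$$Y_s\gtrsim g(x^\varepsilon(s))\quad\text{on }\{x^\varepsilon(s)\in C\}.\tag{3.5}$$

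Indeed, given $\eta>0$, the number $g(y)-\eta$ is admissible at $(s,y)$ for each $y\in C$. Shrink the corresponding balls until $g$ varies by less than $\eta$ on each, and take a finite subcover.

*Step 2: $w(1,\phi(1))=0$.* Choose $r<\delta/3$ such that $K(1)r<\delta/6$ and $|\phi(s)-\phi(1)|<\delta/3$ for $s>1-r$. Let $1-r<t<1$ and $\Delta=1-t$. On $\{|x^\varepsilon(t)-\phi(1)|<r\}$, the event $G_t$ can fail only if $R>\delta/3$. By A1 and Chebyshev's inequality, the conditional probability of this is at most $1/2$ off a negligible event, and then $Y_t\ge-\varepsilon\log2$. For $t=1$ we have $Y_1=0$ on the corresponding event. Thus every $c<0$ is admissible at $(1,\phi(1))$.

*Step 3: $w$ is a supersolution.* Let $w-f$ have a local minimum, equal to $0$, at $z_0=(t_0,y_0)$ with $t_0<1$. Put $q=\partial_tf(z_0)$ and $\alpha=\nabla f(z_0)$.

If $w(z_0)=0$, then $f\le w\le0$ shows that $f$ has a local maximum relative to $Z$ at $z_0$. Hence $\alpha=0$ and $q\le0$, and (3.1) holds.

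Now let $w(z_0)<0$, and suppose that (3.1) fails. Choose $\eta\in(0,1)$ with

$$\theta=q+H(z_0,\alpha)-2\eta-2\eta K(|\alpha|+1)>0.$$

Take $r$ from A3 for $(z_0,\alpha,\eta)$. Decrease it until $t_0+2r<1$ and the set

$$N=\{(t,y)\in Z:|t-t_0|\le2r,\ |y-y_0|\le2r\}$$

lies in $U$, with $f\le w$, $|\partial_tf-q|\le\eta$ and $|\nabla f-\alpha|\le\eta$ on $N$. Fix $\Delta<r$ small enough for Lemma 3.1(i) with $C=|\alpha|+1$.

Let $|t-t_0|<r$, $B=\{|x^\varepsilon(t)-y_0|<r\}$ and $\Gamma=\{R\le r\}$. On $B\cap\Gamma$ the graph of $x^\varepsilon$ over $[t,t+\Delta]$ lies in $N$, so $G_t$ and $G_{t+\Delta}$ coincide there. Conditioning on $\mathscr F^\varepsilon(t+\Delta)$ gives

$$Y_t\ge\mathcal E_t[Y_{t+\Delta};\Gamma]\quad\text{on }B.$$

Write $f_s=f(s,x^\varepsilon(s))$. For $\eta'>0$, the event $B'=B\cap\Gamma\cap\{Y_{t+\Delta}<f_{t+\Delta}-\eta'\}$ is negligible by (3.5). Since $f\le0$ on $N$,

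$$E[e^{(f_{t+\Delta}-\eta')/\varepsilon}1_\Gamma\mid\mathscr F^\varepsilon(t)]\le e^{Y_t/\varepsilon}+P(B'\mid\mathscr F^\varepsilon(t))\quad\text{on }B.$$

By Markov's inequality, the last term is at most $e^{-M/\varepsilon}\le e^{Y_t/\varepsilon}$ off a negligible event. Therefore $Y_t\gtrsim\mathcal E_t[f_{t+\Delta};\Gamma]$ on $B$.

On $B\cap\Gamma$, the mean value theorem gives

$$f_{t+\Delta}\ge f_t+\Delta(q-\eta)+\langle\alpha,D\rangle-\eta R.$$

Both parts of Lemma 3.1, followed by A3, now show that on $B$

$$Y_t\gtrsim f_t+\Delta(q-\eta)+\mathcal E_t[\langle\alpha,D\rangle-\eta R;\Gamma]\gtrsim f_t+\Delta\theta.$$

This holds for every $t$ with $|t-t_0|<r$, with the same $\Delta$. In a smaller neighborhood of $z_0$ we have $f\ge w(z_0)-\Delta\theta/2$. Hence $\min\{0,w(z_0)+\Delta\theta/4\}$ is admissible at $z_0$. This number exceeds $w(z_0)$, a contradiction.

*Step 4: conclusion.* By (3.2) and Steps 2 and 3, $w(0,x)\ge-\hat S(\phi)$. Let $-M<c<-\hat S(\phi)$. Since $x^\varepsilon(0)\to x$, the event $\{Y_0<c\}$ is negligible. For small $\varepsilon$ it follows that

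$$P(G_0)+e^{-M/\varepsilon}\ge Ee^{Y_0/\varepsilon}\ge\tfrac12e^{c/\varepsilon}.$$

Thus $\liminf\varepsilon\log P(G_0)\ge c$, and we let $c\uparrow-\hat S(\phi)$. $\square$

**Proof of Theorem 3.2.** By Theorems 2.1 and 3.1, we need only prove $\hat S(\phi)\le S(\phi)$ when $S(\phi)<\infty$.

Assume A4. Let $w$ be a supersolution on the tube of radius $\delta_0$ about $\phi$, and let $\gamma\in(0,1)$. Take $\lambda,r_0,\rho$ from A4, with $F$ the closed $\delta_0$-neighborhood of the range of $\phi$. Choose $\delta<\min(r_0,\delta_0/2)$ such that $w(1,y)\ge w(1,\phi(1))-\gamma$ for $|y-\phi(1)|\le2\delta$. Since $\rho$ is an Osgood function, there is a continuous $k$, vanishing near $0$, with

$$0\le k\le1/\rho,\qquad\int_0^\delta k>\sup w-\inf w+2S(\phi)+4.$$

Put $\bar a=\max k$ and $\bar L(z,\beta)=\max_{|\alpha|\le\bar a}[\langle\alpha,\beta\rangle-H(z,\alpha)]$. Then $\bar L$ is continuous, $0\le\bar L\le L$, and

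$$|\bar L(z,\beta)-\bar L(z',\beta')|\le\bar a|\beta-\beta'|+\max_{|\alpha|\le\bar a}|H(z,\alpha)-H(z',\alpha)|.$$

Approximating $\dot\phi$ in $L^1$ by continuous functions, we obtain a $C^1$ path $\psi$ with

$$\psi(0)=\phi(0),\qquad\|\psi-\phi\|<\delta,\qquad\int_0^1\bar L(t,\psi,\dot\psi)\,dt\le S(\phi)+\gamma.$$

By A4, the left side of (3.4) is at most

$$\lambda\big[\langle k(r)e/\lambda,\dot\psi\rangle-H(t,\psi,k(r)e/\lambda)\big]+\gamma\le\lambda\bar L(t,\psi,\dot\psi)+\gamma.$$

So Lemma 3.2 applies with $\ell=\lambda\bar L(t,\psi,\dot\psi)+2\gamma$, and

$$w(1,\phi(1))-w(0,\phi(0))\le(1+\gamma)(S(\phi)+\gamma)+3\gamma.$$

Let $\gamma\to0$ and take the supremum over $w$.

Now assume A5. We slow the path down, as in [11, Chapter 6]. Let $B\subset\Sigma$ be a closed ball of radius $b>0$ about $0$ in the span of $\Sigma$. Let $C_1$ bound $L(\phi(s),\beta)$ for $s\in[0,1]$ and $\beta\in B$. For $\theta\in(0,1)$ and $m>b$, set $c(s)=\theta$ if $|\dot\phi(s)|\le m$, and $c(s)=b/|\dot\phi(s)|$ otherwise. Define $\tau(s)=\int_0^sdu/c(u)\ge s$, and let $\psi=\phi\circ\tau^{-1}$ on $[0,1]$.

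Since $\dot\phi\in\bar\Sigma$ a.e., the velocity $\dot\psi=(c\dot\phi)\circ\tau^{-1}$ stays in a compact convex subset of $\Sigma$. Lemma 3.3 and the convexity of $L$ in $\beta$ give

$$\hat S(\psi)\le S(\psi)\le\int_0^1\frac{L(\phi,c\dot\phi)}{c}\,ds\le S(\phi)+C_1\Big[\frac{1-\theta}\theta+\frac1b\int_{\{|\dot\phi|>m\}}|\dot\phi|\,ds\Big].$$

The bracket also bounds $\tau(s)-s$, and it tends to $0$ as $\theta\to1$ and $m\to\infty$. Hence $\psi\to\phi$, and Lemma A.1(iii) gives $\hat S(\phi)\le S(\phi)$. $\square$

The uniformity in the initial point obtained in [10] is retained. Suppose that a family starting at $x$ is given for each $x$ in a compact set $F$. We say that A1–A3 hold *uniformly* if $K(a)$ and $r$ do not depend on $x$, and the exceptional events are negligible for $\sup_{x\in F}P_x$.

**Corollary 3.1.** *Let $H$ be continuous and satisfy A4 or A5, and let A1–A3 hold uniformly. Given $s_0,\eta>0$, for all small $\varepsilon$, all $x\in F$, all $0\le s\le s_0$ and all $\phi\in\Phi_x(s_0)$,*

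$$\varepsilon\log P_x\{\|x^\varepsilon-\phi\|<\eta\}\ge-S(\phi)-\eta,$$

$$\varepsilon\log P_x\{\operatorname{dist}(x^\varepsilon,\Phi_x(s))>\eta\}\le-s+\eta.$$

**Proof.** Theorem 3.2 applies along any sequences $\varepsilon_n\downarrow0$ and $x_n\to x$ in $F$. If the first bound fails for paths $\phi_n$, Lemma A.1(ii) lets us assume that $\phi_n\to\phi$ with $S(\phi)\le\liminf S(\phi_n)$. This contradicts (iv) for the ball of radius $\eta/2$ about $\phi$.

Suppose the second bound fails along $(\varepsilon_n,x_n,s_n)$, where $x_n\to x$ and $s_n\to s\ge\eta$. Let $\phi\in\Phi_x(s-\eta/2)$. For large $n$, some path in $\Phi_{x_n}(s-\eta/4)$ lies within $\eta/4$ of $\phi$. Otherwise (iii), applied at each fixed $x_n$ of a subsequence, would give $\varepsilon_n'\downarrow0$ with

$$\varepsilon_n'\log P_{x_n}\{\|x^{\varepsilon_n'}-\phi\|\le\eta/4\}\le-s+\eta/3,$$

contrary to (iv). By compactness, all of $\Phi_x(s-\eta/2)$ lies within $\eta/2$ of $\Phi_{x_n}(s_n)$ for large $n$. Applying (iii) to the closed set $\{\operatorname{dist}(\cdot,\Phi_x(s-\eta/2))\ge\eta/2\}$ gives a contradiction. $\square$

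## 4. Optimality of the bounds

We now show that A1 and A3 imply no better lower bound than that of Theorem 3.1, at any path.

**Theorem 4.1.** *Let $H$ be convex in $\alpha$ and l.s.c. in $z$, and let $x\in\mathbb R^d$. There is a family $\{x^\varepsilon,0<\varepsilon\le1\}$, starting at $x$ and satisfying A1 and A3, such that*

$$\lim_{\delta\to0}\liminf_\varepsilon\varepsilon\log P\{\|x^\varepsilon-\phi\|<\delta\}=-\hat S(\phi)\quad\text{for all }\phi\in C_x.\tag{4.1}$$

*If $H$ is continuous, the family can be chosen to satisfy A2 as well, together with*

$$\lim_{\delta\to0}\limsup_\varepsilon\varepsilon\log P\{\|x^\varepsilon-\phi\|<\delta\}=-S(\phi)\quad\text{for all }\phi\in C_x.\tag{4.2}$$

*If $H\le K|\alpha|$, its paths have Lipschitz constant $K$.*

The family will be a recursion that holds its velocity for a time of order $\varepsilon^{1/2}$ and reads its position with a vanishing error.

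**The construction.** Let $h=1/\lceil\varepsilon^{-1/2}\rceil$. For a positive integer $N$ put

$$A_N=\{p\in N^{-1}\mathbb Z^d:|p|\le N\},\qquad V=2\kappa(N+1),\qquad\theta=(\varepsilon/h)\log\#A_N.$$

Let $N=N(\varepsilon)\to\infty$ so slowly that

$$\theta\to0,\qquad hV^2\to0.\tag{4.3}$$

For each $z$ and $p$ choose a subgradient $\beta(z,p)$ of $H(z,\cdot)$ at $p$. Then

$$|\beta(z,p)|\le2\kappa(|p|+1),\qquad L(z,\beta(z,p))=\langle p,\beta(z,p)\rangle-H(z,p).$$

If $H\le K|\alpha|$, then also $|\beta(z,p)|\le K$. Let $\mu_z$ be the probability measure proportional to

$$\sum_{p\in A_N}e^{-hL(z,\beta(z,p))/\varepsilon}\,\delta_{\beta(z,p)}.$$

It is supported in $\{|\beta|\le V\}$. The normalizing constant lies in $[1,\#A_N]$, because $L\ge0$, with equality for the term $p=0$.

Define $\Lambda(z,\alpha)=(\varepsilon/h)\log\int e^{h\langle\alpha,\beta\rangle/\varepsilon}\mu_z(d\beta)$. The inequality $\langle\alpha,\beta\rangle-L(z,\beta)\le H(z,\alpha)$ gives, for all $\alpha$ and all $a>0$,

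$$\Lambda(z,\alpha)\le H(z,\alpha)+\theta,\qquad\frac\varepsilon h\log\int e^{ha|\beta|/\varepsilon}\mu_z(d\beta)\le\kappa(a)+\theta.\tag{4.4}$$

For $|\alpha|\le N$, keep only the term whose $p$ is obtained by rounding the coordinates of $\alpha$ toward $0$. This gives

$$\Lambda(z,\alpha)\ge H(z,\alpha)-\theta-4\sqrt d\,\kappa(|\alpha|+1)/N.\tag{4.5}$$

A *rule* is a family of maps $\pi=\pi^\varepsilon:Z\to Z$ with $\sup_z|\pi^\varepsilon(z)-z|\to0$. Given a rule, let

$$X_0=x,\qquad Z_n=(nh,X_n),\qquad X_{n+1}=X_n+h\beta_n,$$

where $\beta_n$ has conditional law $\mu_{\pi(Z_n)}$ given the past. Interpolate linearly with $x^\varepsilon(nh)=X_n$, and put $\mathscr F^\varepsilon(t)=\sigma(\beta_n:nh<t)$. For each $\varepsilon$ there are finitely many possible paths, so the choices of $\beta(z,p)$ and $\pi$ need not be measurable.

In the next three lemmas, $H$ is convex in $\alpha$ and l.s.c. in $z$.

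**Lemma 4.1.** *For every rule, A1 and A3 hold. If $H$ is continuous, so does A2.*

**Proof.** We have $R\le hV+h\sum_{t\le nh<t+\Delta}|\beta_n|$. By (4.4),

$$\mathcal E_t[aR]\le ahV+(\Delta+h)(\kappa(a)+\theta),$$

which gives A1.

Fix $z_0$, $\alpha$ and $\gamma$. Choose $r$ such that $H(z,\alpha)\ge H(z_0,\alpha)-\gamma$ for $|z-z_0|\le4r$. Let

$$Y=h\sum_n\big[\langle\alpha,\beta_n\rangle-\Lambda(\pi(Z_n),\alpha)\big],$$

summed over those $n$ with $[nh,nh+h]\subset[t,t+\Delta]$. Then $\mathcal E_t[Y]=0$, and $|Y|\le2|\alpha|R+(\kappa(|\alpha|)+1)\Delta$ for small $\varepsilon$.

Let $|t-t_0|<r$ and $\Delta<r$. On $\{|x^\varepsilon(t)-y_0|<r,\ R\le r\}$, the points $\pi(Z_n)$ in the sum lie within $4r$ of $z_0$ for small $\varepsilon$. There (4.5) gives

$$Y\le\langle\alpha,D\rangle-\Delta(H(z_0,\alpha)-\gamma)+o(1),$$

with a deterministic $o(1)$. For small $\Delta$, Lemma 3.1(i) gives $0\lesssim\mathcal E_t[Y;R\le r]$, and A3 follows.

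If $H$ is continuous, (4.4) gives in the same way $\langle\alpha,D\rangle\le Y+\Delta(H(z_0,\alpha)+\gamma)+o(1)$ on such an event. Applying Lemma 3.1(i) to $\langle\alpha,D\rangle$ yields A2. $\square$

**Lemma 4.2.** *If $\phi\in C_x$ and $c<\hat S(\phi)$, there are a rule and $\delta>0$ such that*

$$\limsup_\varepsilon\varepsilon\log P\{\|x^\varepsilon-\phi\|<\delta\}\le-c.$$

**Proof.** Take a supersolution $w$ on a tube about $\phi$ with $w(0,x)=0$ and $w(1,\phi(1))>c$. Choose $\delta<1/2$ such that the closed tube $T$ of radius $2\delta$ lies in the domain of $w$, and $w\ge c$ on $T\cap\{t\ge1-2\delta\}$. Let $U$ be the tube of radius $\delta$. Put $\sigma=(h(1+V^2))^{1/2}$, which tends to $0$, and

$$W(z)=\min_{z'\in T}\Big[w(z')+\frac{|z-z'|^2}{2\sigma}\Big].$$

For $z\in U$ let $\pi(z)$ be a minimizer, and for $z\notin U$ let $\pi(z)=z$. This is a rule, because $|\pi(z)-z|^2\le2\sigma(\sup w-\inf w)$.

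Let $\varepsilon$ be small, and let $z=(t,y)\in U$ with $t\le1-\delta$. Then $\pi(z)$ lies in the open tube of radius $2\delta$, and its time coordinate is less than $1$. Write $(q,p)=(z-\pi(z))/\sigma\in\mathbb R\times\mathbb R^d$. Applying (3.1) to $f(z')=-|z-z'|^2/2\sigma$ gives

$$q+H(\pi(z),p)\le0.$$

Using $\pi(z)$ as a competitor in the minimum, we also have, for $|\beta|\le V$,

$$W(t+h,y+h\beta)\le W(z)+h\big(q+\langle p,\beta\rangle+\sigma/2\big).$$

Let $m=\lfloor(1-\delta)/h\rfloor$. By (4.4), for $n<m$,

$$\mathcal E_{nh}[W(Z_{n+1})-W(Z_n)]\le h(\theta+\sigma/2)\quad\text{on }\{Z_n\in U\}.$$

Now $W(Z_0)\le0$. If $Z_m\in U$, then $W(Z_m)\ge w(\pi(Z_m))\ge c$. Successive conditioning therefore gives

$$\varepsilon\log P\{Z_n\in U\text{ for all }n\le m\}\le-c+\theta+\sigma/2.\qquad\square$$

**Lemma 4.3.** *Let $H$ be continuous, and let $\phi\in C_x$ have $S(\phi)<\infty$. There is a rule such that, for every $\delta>0$,*

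$$\liminf_\varepsilon\varepsilon\log P\{\|x^\varepsilon-\phi\|<\delta\}\ge-S(\phi).$$

**Proof.** Let $\tilde x^\varepsilon$ be the recursion that draws $\beta_n$ from $\mu_{(nh,\phi(nh))}$. This is the construction above, with the identity rule, for the Hamiltonian $H(t,\phi(t),\alpha)$. That Hamiltonian does not depend on $y$, so it satisfies A4.

By Lemma 4.1 and Theorem 3.2, $\tilde x^\varepsilon$ satisfies the stated bound for every $\delta$, and hence also for some $\delta(\varepsilon)\to0$. Set $\pi(t,y)=(t,\phi(t))$ if $|y-\phi(t)|<\delta(\varepsilon)$, and $\pi(z)=z$ otherwise. Under this rule, $x^\varepsilon$ and $\tilde x^\varepsilon$ have the same probability of staying in the tube of radius $\delta(\varepsilon)$. $\square$

**Proof of Theorem 4.1.** For each rational $c$, the balls from Lemma 4.2 cover $\{\phi\in C_x:\hat S(\phi)>c\}$. Choose a countable subcover and keep the corresponding rules. If $H$ is continuous, also keep the rules of Lemma 4.3 for a countable dense subset of the graph $\{(\phi,S(\phi)):\phi\in C_x,\ S(\phi)<\infty\}$. List these rules, together with the identity, as $\pi_1,\pi_2,\dots$.

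Let $j(k)$ take every value infinitely often. Choose $\varepsilon_k$ strictly decreasing to $0$ with $\sup_z|\pi_{j(k)}^{\varepsilon_k}(z)-z|\le1/k$. Use $\pi_{j(k)}$ when $\varepsilon=\varepsilon_k$, and the identity for all other $\varepsilon$. This is again a rule, so Lemma 4.1 applies to it.

If $\hat S(\phi)>c$ with $c$ rational, all small balls about $\phi$ lie in one of the balls chosen for $c$. The rule attached to that ball is used along a subsequence, so the left side of (4.1) is at most $-c$. Theorem 3.1 gives the opposite inequality in (4.1).

In the same way, Lemma 4.3 and density show that the left side of (4.2) is at least $-S(\phi)$. Theorem 2.1 gives the opposite inequality. $\square$

**Corollary 4.1.** *Let $H$ be continuous, and convex in $\alpha$. If $\hat S=S$ on $C_x$, every family starting at $x$ and satisfying A1–A3 obeys the L.D.P. with $S_x$. Otherwise some such family obeys no L.D.P. with any functional.*

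**Proof.** The first statement follows from Theorems 2.1 and 3.1. Under an L.D.P., the left sides of (4.1) and (4.2) are equal, which gives the second. $\square$

In the nondegenerate case, $\hat S$ is the relaxation of $S$ from Lipschitz paths. This functional is known from the study of the Lavrentiev phenomenon [6].

**Corollary 4.2.** *Let $H$ be continuous and convex in $\alpha$, and let $L$ be finite and continuous. Then for $\phi\in C_x$,*

$$\hat S(\phi)=\lim_{\delta\to0}\inf\{S(\psi):\psi\in C_x\text{ Lipschitz},\ \|\psi-\phi\|\le\delta\}.$$

**Proof.** Lemmas 3.3 and A.1(iii) give "$\le$". Conversely, let $c$ be smaller than the infimum for some $\delta$. Run the construction with the identity rule and $N$ fixed. The proofs of A1 and A2 in Lemma 4.1 did not use (4.5), so Theorem 2.1 applies.

The paths lie in the closed set of $V$-Lipschitz functions. Hence $\varepsilon\log P\{\|x^\varepsilon-\phi\|\le\delta\}\le-c$ for all $\varepsilon$ below some $\varepsilon_N>0$. Let $N(\varepsilon)\to\infty$ so slowly that (4.3) holds and $\varepsilon<\varepsilon_{N(\varepsilon)}$ for small $\varepsilon$. The resulting family satisfies A1 and A3, so Theorem 3.1 gives $\hat S(\phi)\ge c$. $\square$

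**Example 4.1.** The divergence of $\int dr/\rho$ in A4 cannot be dropped. Let $\rho$ be bounded, continuous, increasing and concave, with $\rho(0)=0$ and $\int_0^1dr/\rho<\infty$. Take $d=1$ and $H(y,\alpha)=\rho(|y|)\alpha$, so that $|H(y,\alpha)-H(y',\alpha)|\le\rho(|y-y'|)|\alpha|$. The process $x^\varepsilon\equiv0$ satisfies A1–A3. The nonzero path defined by $\int_0^{\phi(t)}dr/\rho=t$ has $S(\phi)=0$, so (iv) fails for $S$.

**Example 4.2.** It can happen that $S(\phi)<\hat S(\phi)<\infty$. We adapt Manià's example [19]. Let $d=1$, $x=0$ and $\phi(t)=t^{1/3}$, and let $H$ be the Legendre transform of

$$L(t,y,\beta)=(y^3-t)^2|\beta|^{9/2}+|\beta|^{5/4}.$$

Corollary 4.2 applies, and $S(\phi)=\int|\dot\phi|^{5/4}<\infty$. Replacing $\phi$ by its chord on a short interval $[0,s]$ adds at most $1$ to the action. Thus $\hat S(\phi)\le S(\phi)+1$.

For a Lipschitz $\psi\in C_0$ near $\phi$, let $s$ be the first positive time at which $\psi(s)=s^{1/3}/2$. On $[0,s]$ we have $t-\psi^3\ge7t/8$. By Hölder's inequality,

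$$\tfrac12s^{1/3}\le\Big(\int_0^st^2|\dot\psi|^{9/2}dt\Big)^{2/9}(7/3)^{7/9}s^{1/3}.$$

So the first term of $L$ contributes at least an absolute constant $c>0$ to $S(\psi)$. The integral of the second term is l.s.c., and therefore $\hat S(\phi)\ge S(\phi)+c$.

**Remark.** Theorem 4.1 concerns what can be deduced from $H$ alone. A particular model may satisfy a better bound because of its finer structure, as with the vanishing jump rates treated in [1].

## 5. On Assumptions A1–A4

We return to (1.1). The noise takes values in a measurable space $E$, and $\xi_{-1}$ is given. Conditionally on the past, $\xi_n$ has law $P^{X_n^\varepsilon}(\xi_{n-1},\cdot)$, where

$$P^y(\xi,d\zeta)=p^y(\xi,\zeta)Q(\xi,d\zeta).$$

Here $Q$ is a transition kernel, and $b$ and $p>0$ are jointly measurable. We make the following assumptions.

(a) $|b(y,\zeta)|\le c(\zeta)$, where $c$ is measurable and, for all $a\ge0$,

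$$K(a)=\sup_{y,\xi}\log\int e^{ac(\zeta)}P^y(\xi,d\zeta)<\infty.$$

(b) For each compact $F$ there are a nondecreasing $\omega$ with $\omega(0+)=0$ and an Osgood function $\rho$ such that, for $y,y'\in F$ with $r=|y'-y|>0$,

$$|b(y',\zeta)-b(y,\zeta)|\le c(\zeta)\omega(r),\qquad\langle b(y',\zeta)-b(y,\zeta),y'-y\rangle\le c(\zeta)r\rho(r).$$

(c) For each compact $F$ and $q>1$, the quantity

$$m(q,r)=\sup\Big\{\log\int\Big(\frac{p^{y'}(\xi,\zeta)}{p^y(\xi,\zeta)}\Big)^qP^y(\xi,d\zeta):\xi\in E,\ y,y'\in F,\ |y-y'|\le r\Big\}$$

tends to $0$ as $r\to0$.

No rate is required in (c), and no ergodicity is assumed. Let $E^y_\xi$ refer to the chain with kernel $P^y$ and $\xi_0=\xi$. Define

$$\Lambda_n(y,\alpha,\xi)=\frac1n\log E_\xi^y\exp\sum_{i=1}^n\langle\alpha,b(y,\xi_i)\rangle,$$

$$H_+(y,\alpha)=\lim_n\sup_\xi\Lambda_n(y,\alpha,\xi),\qquad H_-(y,\alpha)=\lim_n\inf_\xi\Lambda_n(y,\alpha,\xi).$$

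The limits exist because $\sup_\xi n\Lambda_n$ is subadditive and $\inf_\xi n\Lambda_n$ is superadditive. They may differ, and $H_-$ need not be convex.

**Theorem 5.1.** *Under (a)–(c), $H_+$ and $H_-$ are continuous Hamiltonians. A1 holds, A2 holds with $H_+$, and A3 and A4 hold with $H_-$. Thus (iii) holds with the action of $H_+$, and (iv) holds with the action of $H_-$. If $H_+=H_-$, the L.D.P. holds, uniformly for initial points in compact sets.*

**Proof.** *A comparison estimate.* Let $u=(u_1,\dots,u_n)$ take values in a compact set $F$, with $u_i$ a measurable function of $\xi_0,\dots,\xi_{i-1}$. Let $E^u$ refer to the noise that starts at $\xi$ and uses the kernel $P^{u_i}$ at step $i$. Put

$$M(u,\alpha)=\log E^u\exp\sum_{i=1}^n\langle\alpha,b(u_i,\xi_i)\rangle.$$

Let $u'$ be another such sequence, with $|u_i'-u_i|\le r$ and $\langle\alpha,b(u'_i,\zeta)-b(u_i,\zeta)\rangle\le sc(\zeta)$ for all $\zeta$. For $\lambda\in(1,2]$, define $q$ by $1/\lambda+2/q=1$. We claim that

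$$\lambda M(u',\alpha/\lambda)\le M(u,\alpha)+n[K(qs)+m(q,r)].\tag{5.1}$$

Indeed, if $W$ is the likelihood ratio of the two noise laws, Hölder's inequality gives

$$e^{M(u',\alpha/\lambda)}\le e^{M(u,\alpha)/\lambda}\big(E^ue^{qs\sum c(\xi_i)}\big)^{1/q}\big(E^uW^q\big)^{1/q}.$$

By successive conditioning, the last two expectations are at most $e^{nK(qs)}$ and $e^{nm(q,r)}$. Since $\lambda\le q$, (5.1) follows. Note also that $K(a)\le aK(1)$ for $a\le1$.

*Continuity and A4.* Each $\Lambda_n$ is convex in $\alpha$, with $|\Lambda_n|\le K(|\alpha|)$. Hence $H_\pm$ obey the same bound and are locally Lipschitz in $\alpha$, uniformly in $y$. For constant sequences, (5.1) gives

$$\lambda H_\pm(y',\alpha/\lambda)\le H_\pm(y,\alpha)+K(qs)+m(q,r),\qquad r=|y'-y|.\tag{5.2}$$

We may always take $s=|\alpha|\omega(r)$. Choosing $\lambda$ near $1$ and then $r$ small, and exchanging $y$ and $y'$, proves continuity.

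If $y'=y+re$ and $\alpha=ae$, we may take any $s\ge a\rho(r)$. Given $\gamma\in(0,1)$, let $\lambda=1+\gamma$, and choose $s,r_0>0$ with $K(qs)+m(q,r_0)\le\gamma$. Then (5.2) is A4 with the Osgood function $\rho/s$.

*A1.* Let $\mathscr F^\varepsilon(t)=\sigma(\xi_i:i\varepsilon<t)$ and $j=\lceil t/\varepsilon\rceil$. For $i\ge0$ and every $a$,

$$P\{\varepsilon c(\xi_i)>\eta\}\le e^{K(a)-a\eta/\varepsilon}.$$

Hence $|X_j^\varepsilon-x^\varepsilon(t)|\lesssim0$. Since

$$R\le|X_j^\varepsilon-x^\varepsilon(t)|+\varepsilon\sum_{t\le i\varepsilon<t+\Delta}c(\xi_i),$$

A1 follows from (a).

*A2 and A3.* Let $j,\dots,j+n-1$ be the steps contained in $[t,t+\Delta]$, so that $n\varepsilon\to\Delta$. The first incomplete step has just been shown to be $\lesssim0$ in size. The last one changes the conditional expectation by a factor between $e^{-K(|\alpha|)}$ and $e^{K(|\alpha|)}$. We may therefore replace $D$ by $D'=X^\varepsilon_{j+n}-X_j^\varepsilon$, and work on the event $\{|X_j^\varepsilon-y_0|<3r/2\}$.

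Given $\mathscr F^\varepsilon(t)$, let $u$ follow the states $X_j^\varepsilon,X_{j+1}^\varepsilon,\dots$ until they leave the ball of radius $2r$ about $y_0$, and equal $y_0$ from then on. The true system and the one driven by $u$ agree on $\{\varepsilon\sum c(\xi_i)\le r/2\}$, the sum being over these $n$ steps.

For either system, the exponential moment is at least $e^{-nK(|\alpha|)}$, and the complement of this event contributes at most $e^{nK(|\alpha|+1)-r/2\varepsilon}$. So if $4\Delta K(|\alpha|+1)<r$, then

$$\mathcal E_t[\langle\alpha,D'\rangle]=\varepsilon M(u,\alpha)+o(1)$$

uniformly. Apply (5.1) in both directions to $u$ and the constant sequence $y_0$. With $\Theta=K(2q|\alpha|\omega(2r))+m(q,2r)$, we obtain

$$\Delta[\lambda H_-(y_0,\alpha/\lambda)-\Theta]-o(1)\le\varepsilon M(u,\alpha)\le\Delta[\lambda^{-1}H_+(y_0,\lambda\alpha)+\Theta]+o(1).$$

Taking $\lambda$ near $1$ and then $r$ small proves A2 and A3.

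None of these estimates depends on the initial point. The remaining assertions follow from Theorems 2.1 and 3.2 and Corollary 3.1. $\square$

**Remark.** Suppose, as in [10, Section 4.3], that $Q(\xi,\cdot)$ is a fixed measure and that $p^y(\xi,\zeta)$ is bounded above and away from $0$, locally uniformly in $y$. Changing $\xi$ then changes $n\Lambda_n$ by a bounded amount, so $H_+=H_-$. Condition (c) follows from continuity of $p^y(\xi,\zeta)$ in $y$, uniformly in $(\xi,\zeta)$. In this case the Lipschitz hypothesis on the density in [10, Lemma 4.1] is not needed for the L.D.P., and the one on $b$ can be weakened to (b).

## 6. Example: Application to noise with infinite memory

Let $\mathsf A$ be a finite alphabet, and give $E=\mathsf A^{\mathbb N}$ the product topology. A point $\xi=(a_0,a_1,\dots)$ records all past symbols, the most recent first. Write $a\xi$ for the record after a new symbol $a$.

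Let $g$ be continuous and strictly positive on $\mathbb R^d\times E$, with $\sum_ag(y,a\xi)=1$. When the algorithm is in state $y$, the noise moves from $\xi$ to $a\xi$ with probability $g(y,a\xi)$.

**Corollary 6.1.** *Let $g$ be as above, and let $b$ be bounded and continuous on $\mathbb R^d\times E$. Suppose that for each compact $F$ there is an Osgood function $\rho$ such that*

$$\langle b(y',\xi)-b(y,\xi),y'-y\rangle\le|y'-y|\,\rho(|y'-y|)$$

*for all $\xi$ and all distinct $y,y'\in F$. Then $H_+=H_-$, and (1.1) obeys the L.D.P. with this Hamiltonian, uniformly for initial points in compact sets.*

**Proof.** Take $Q(\xi,\cdot)$ uniform on $\{a\xi:a\in\mathsf A\}$ and $c$ constant. Conditions (a)–(c) hold because $b$ and $\log g$ are uniformly continuous on $F\times E$.

Fix $y$ and $\alpha$, and let $f=\log g(y,\cdot)+\langle\alpha,b(y,\cdot)\rangle$. Then

$$e^{n\Lambda_n(y,\alpha,\xi)}=\sum_{s_1,\dots,s_n\in\mathsf A}\exp\sum_{i=1}^nf(s_i\cdots s_1\xi).$$

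Let $v_i$ be the largest difference between values of $f$ at two records that share their first $i$ symbols. By uniform continuity, $v_i\to0$. Changing $\xi$ changes $\Lambda_n$ by at most $n^{-1}\sum_{i\le n}v_i$, which tends to $0$. Hence $H_+=H_-$, and Theorem 5.1 applies. $\square$

**Remarks.** The Hamiltonian here can fail to be differentiable. Bramson and Kalikow [5] constructed a continuous, strictly positive transition function $g_0$ on $\{-1,1\}^{\mathbb N}$ with two stationary laws, under which $a_0$ has means $m>0$ and $-m$. Take $d=1$, any $g$ with $g(0,\cdot)=g_0$, and $b(y,\xi)=a_0+v(y)$, where $v$ is bounded, continuous and nonincreasing.

Corollary 6.1 applies, and we write $H=H_\pm$. Jensen's inequality under the two stationary laws gives

$$H(0,\alpha)\ge\alpha v(0)+m|\alpha|,\qquad H(0,0)=0.$$

Thus $H(0,\cdot)$ has a corner at the origin, and the frozen noise has more than one stationary law. The first fact rules out [10, Theorem 3.2], and the second rules out the ergodicity assumed in [15].

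When there is no dependence on the state, large deviations for such noises can be obtained by the methods of ergodic theory; see, for example, [20]. Corollary 6.1 allows arbitrary continuous dependence of $g$ on the state.

## APPENDIX

We prove here the properties of $S$ and $\hat S$ used above. The functional $J$ is defined after (2.1).

**Lemma A.1.** *Let $H$ be a Hamiltonian.*

(i) *$S(\phi)=\sup_\alpha J(\alpha,\phi)$, where the supremum is over step functions.*

(ii) *If $H$ is u.s.c. in $z$, then $S$ is l.s.c. on $C[0,1]$, and $\{\phi:\phi(0)\in F,\ S(\phi)\le s\}$ is compact for compact $F$ and $s<\infty$.*

(iii) *$\hat S$ is l.s.c. on each $C_x$.*

**Proof.** (i) Clearly $J\le S$. Suppose that $\sup_\alpha J(\alpha,\phi)\le s<\infty$. Given disjoint intervals $(t_i,t_i')$, let $\alpha$ have length $a$ and the direction of $\phi(t_i')-\phi(t_i)$ on the $i$th interval, and let it vanish elsewhere. This gives

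$$\sum_i|\phi(t_i')-\phi(t_i)|\le\frac sa+\frac{\kappa(a)}a\sum_i(t_i'-t_i).\tag{A.1}$$

Since $a$ is arbitrary, $\phi$ is absolutely continuous. By dominated convergence, the bound $J(\alpha,\phi)\le s$ extends to bounded measurable $\alpha$.

Let $\alpha_1=0,\alpha_2,\dots$ be dense in $\mathbb R^d$. Choosing the best of the first $n$ of these at each time, we get

$$\int_0^1\max_{i\le n}\big[\langle\alpha_i,\dot\phi\rangle-H(t,\phi,\alpha_i)\big]\,dt\le s.$$

Monotone convergence gives $S(\phi)\le s$.

(ii) By Fatou's lemma each $J(\alpha,\cdot)$ is l.s.c., and hence so is $S$. The set in question is closed, and by (A.1) it is bounded and equicontinuous.

(iii) Let $w$ be a supersolution on a tube about $\phi$, and let $\phi_j\to\phi$ in $C_x$. For large $j$, $w$ restricts to a supersolution on a tube about $\phi_j$. Since $w$ is l.s.c.,

$$\liminf_j\hat S(\phi_j)\ge\liminf_jw(1,\phi_j(1))-w(0,x)\ge w(1,\phi(1))-w(0,x).$$

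Take the supremum over $w$. $\square$
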